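# Mutual Information Estimation without Uniform Regularity: Minimax Rates and Optimal Training Size

Claude

*Autonomous unpublished manuscript*

## Abstract

Li (2026) showed that a split-sample estimator of mutual information, with $N$ training and $M$ evaluation samples, has mean squared error $O(M^{-1}+N^{-2a})$, where $a=2\alpha/(2\alpha+d)$. That result requires an $\alpha$-Hölder conditional density, bounded above and below, with $\alpha>d/2$. We improve it in two ways.

First, we allow every $\alpha>0$, arbitrary marginals, and a density ratio that may vanish, jump or be unbounded. We assume only that the log ratio fails to be smooth at scale $t$ with probability $O(t^\gamma)$. Up to logarithmic factors, the minimax root mean squared error from $T$ samples is

$$T^{-1/2}+T^{-4\alpha/(4\alpha+d)}+T^{-\gamma/(\gamma+d)}+T^{-2\alpha/\max(d_x,d_y)}.$$

Second, under Li's own assumptions we replace $N^{-2a}$ by $N^{-(1+a)}$, up to logarithmic factors, and prove that no split-sample estimator does better. This determines the exponent of the smallest training size that permits the parametric rate.

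## 1 Introduction

Let $X\in\mathbb R^{d_x}$ and $Y\in\mathbb R^{d_y}$ have joint law $P$ and marginals $\mu,\nu$, and put $d=d_x+d_y$. Their mutual information (MI) is

$$I=\mathbb E_P[\log r(X,Y)],\qquad r=\frac{dP}{d(\mu\otimes\nu)}.$$

In Bayesian experimental design, $I$ is the expected information gain. The ratio $r$ is seldom uniformly well behaved. For a correlated Gaussian pair it is unbounded and has infimum zero, and hard constraints in a model make it jump.

For an $\alpha$-Hölder density bounded above and below, smooth integral functionals can be estimated at the rate $T^{-1/2}+T^{-4\alpha/(4\alpha+d)}$ (Bickel and Ritov, 1988; Birgé and Massart, 1995; Laurent, 1996; Kerkyacharian and Picard, 1996). Entropy estimation is slower without the lower bound (Han et al., 2020). Berrett, Samworth and Yuan (2019) obtain efficiency on unbounded supports for smoothness above $d/2$. Berrett and Samworth (2023) replace uniform smoothness of the densities by a moment condition on their local smoothness; this is the closest precedent for our assumption. All of these results concern Lebesgue densities.

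A second line of work places assumptions on the ratio alone. Gao et al. (2017) prove consistency for mixtures of discrete and continuous laws. Nguyen, Wainwright and Jordan (2010) obtain the parametric rate for a ratio that is bounded above and below and has smoothness above $d/2$; see also Holzmann and Meister (2026). An unknown, rough base measure is known to complicate functional estimation in regression (Robins et al., 2008; Aronow and Lopatto, 2026).

Our starting point is Li (2026), which gives a finite-sample counterpart to Li, Baptista and Marzouk (2024). There $\mu$ is arbitrary, and $Y$ has an $\alpha$-Hölder conditional density on the unit cube, bounded above and below, with $\alpha>d/2$. Triangular transport maps are fitted on $N$ samples, and the fitted log ratio is averaged over $M$ further samples. Corollary 4.6 of that paper bounds the mean squared error (MSE) by

$$C\,(M^{-1}+N^{-2a}),\qquad a=\frac{2\alpha}{2\alpha+d}.\tag{1}$$

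### 1.1 Contribution

Theorems 4.1 and 4.2 determine the minimax rate, up to logarithms, when the scale on which $\log r$ is smooth varies from point to point. Neither variable needs a density, and $r$ needs no upper or lower bound. The tail exponent $\gamma$ of the local scale produces a separate regime, with rate $T^{-\gamma/(\gamma+d)}$. The parametric rate is attainable if $\alpha>d/4$ and $\gamma>d$. It is unattainable if $\alpha<d/4$ or $\gamma<d$.

Theorem 5.1 gives the sharp form of (1) under its original hypotheses. The best training term for a split-sample estimator is $N^{-(1+a)}$, up to logarithms.

Several ingredients are borrowed.

- The cubic expansion around a pilot follows Birgé and Massart (1995) and Kerkyacharian and Picard (1996).
- Products of independently trained estimates are used by Newey and Robins (2018).
- Our pilot is a variant of the minimum-distance estimator of Yatracos (1985).
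- Our interpolation weights come from barycentric spanners (Awerbuch and Kleinberg, 2008).
- The lower bounds use random signs (Ingster, 1987) and moment matching (Lepski et al., 1999; Wu and Yang, 2016), with random cell masses as in Zeng et al. (2024).

The main additional device clips each correction term on blocks whose size depends on the term's frequency. It resembles block thresholding (Cai and Low, 2006), but it caps large blocks instead of discarding small ones. This lets the estimator tolerate irregular regions without locating them.

Section 2 fixes notation, and Section 3 gives the assumption and two bias identities. Sections 4 and 5 state the results. All proofs of the theorems are in the appendices.

## 2 Problem setup and preliminaries

Let $Q=[0,1]$, $d_x,d_y\ge1$ and $d_*=\max(d_x,d_y)$. We take $Z=(X,Y)\in Q^d$. For variables on $\mathbb R^d$, first apply $s\mapsto\frac12+\frac1\pi\arctan s$ to every coordinate, which does not change $I$.

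Put $\lambda=\mu\otimes\nu$ and assume $P\ll\lambda$. Write $\ell=\log r$ and $V=\operatorname{Var}_P\ell$. We abbreviate $\int\phi\,dP$ to $P\phi$, and write $P_S$ for $P$ conditioned on a set $S$. The same notation is used for other measures. The constants $c,C>0$ depend only on $d_x,d_y$ and the class parameters $\alpha,\gamma,L$ introduced below.

### 2.1 Hölder classes and dyadic cubes

Let $m=\lceil\alpha\rceil-1$. The norm $\|\psi\|_{\mathcal H^\alpha}$ is the sum of the supremum norms of the derivatives of order at most $m$ and the $(\alpha-m)$-Hölder seminorms of the derivatives of order $m$.

For $t\in\{1,\frac12,\frac14,\dots\}$, the dyadic cubes of side $t$ partition $Q^d$. We write such a cube as $S=S_x\times S_y$, with lower corner $z_S$.

### 2.2 Split-sample estimators

A *split-sample estimator* builds a function $\hat\varphi$ from $N$ i.i.d. training pairs, possibly with auxiliary randomization. It then uses $M$ independent pairs to report

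$$\widehat I_{N,M}=\frac1M\sum_{i=1}^M\hat\varphi(Z_i').$$

The transport estimator of Li (2026) has this form. Conditioning on $\hat\varphi$ gives

$$\operatorname{MSE}(\widehat I_{N,M})=\frac{\mathbb E\operatorname{Var}_P\hat\varphi}{M}+\mathbb E(P\hat\varphi-I)^2.\tag{2}$$

## 3 Generic guarantees

### 3.1 Assumptions

**Definition 3.1 (Regular cube).** Fix $\alpha>0$ and $L\ge1$. A dyadic cube $S$ of side $t$ is *regular* if there are $c_S\ge0$ and $\psi$ with $\|\psi\|_{\mathcal H^\alpha(Q^d)}\le L$ such that

$$r(z)=c_S\exp\psi\big((z-z_S)/t\big)\qquad\text{for }\lambda\text{-almost every }z\in S.$$

The level $c_S$ is unrestricted. Every dyadic subcube of a regular cube is regular.

**Assumption 3.2 (Regularity in probability).** For every dyadic $t$, the union of the irregular cubes of side $t$ has $P$-probability at most $Lt^\gamma$, where $\gamma>0$.

We denote this class by $\mathcal P(\alpha,\gamma,L)$. The class $\mathcal P(\alpha,\infty,L)$ consists of the laws for which $Q^d$ itself is regular.

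**Proposition 3.3 (Examples).** Each of the following laws lies in $\mathcal P(\alpha,\gamma,L)$ for a suitable $L$.

1. A law with an $\mathcal H^\alpha(Q^d)$ conditional density $\pi_{Y|X}$ bounded above and away from zero, with $\gamma=\infty$.
2. A law for which $Q^d$ splits into finitely many pieces, on each of which $r$ is zero or the exponential of an $\mathcal H^\alpha(Q^d)$ function, provided the cubes of side $t$ that meet several pieces have probability $O(t^\gamma)$.
3. The model $Y=\mathcal F(X)+\xi$, for every finite $\gamma$. Here $\xi$ is independent standard Gaussian noise, $X$ has any law with all moments finite, and the $\mathcal H^\alpha$ norm of $\mathcal F$ on $[-R,R]^{d_x}$ grows at most polynomially in $R$.

No separate moment condition on $\ell$ is needed.

**Lemma 3.4 (Exponential tails).** For $P\in\mathcal P(\alpha,\gamma,L)$ and $s>0$, we have $P(|\ell|>s)\le Ce^{-cs}$.

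### 3.2 Bias identities and normalization

**Lemma 3.5 (Bias identities).** Let $w>0$ and $v$ be functions for which the integrals below are finite, and let $\Delta=\log(r/w)$. Then

$$I-\big(P\log w+1-\lambda w\big)=\int(r\Delta-r+w)\,d\lambda,\tag{3}$$

$$P\Big(\log w+\frac v{2w}\Big)+\frac{1-\lambda(w+v)}2-I=P(\sinh\Delta-\Delta)+\frac12\int(v-r)\Big(\frac rw-1\Big)d\lambda.\tag{4}$$

Identity (3) is the gap in the variational bound of Nguyen et al. (2010). In (4), the first term on the right is cubic in the error of $w$, and the second has mean zero when $v$ is an independent unbiased estimate of $r$.

Both identities contain integrals against the unknown measure $\lambda$. Let $\hat\mu,\hat\nu$ be independent empirical marginals, each from $n$ training observations, and define

$$\mathsf N\phi(x,y)=\int\phi(x,\cdot)\,d\hat\nu+\int\phi(\cdot,y)\,d\hat\mu-\iint\phi\,d\hat\mu\,d\hat\nu.$$

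**Lemma 3.6 (Normalization).** For $\phi\in L^2(\lambda)$, let $\phi^X=\int\phi\,d\nu$ and $\phi^Y=\int\phi\,d\mu$. Then

$$\mathbb E(P\mathsf N\phi-\lambda\phi)^2\le\frac{\lambda\phi^2}{n^2},\qquad \mathbb E\operatorname{Var}_P\mathsf N\phi\le2\operatorname{Var}_\mu\phi^X+2\operatorname{Var}_\nu\phi^Y+\frac{4\lambda\phi^2}n.$$

## 4 Ratio estimation and MI rates

### 4.1 The corrected estimator

The estimator has three parts, which are defined precisely in Appendix B.

1. Fit a piecewise polynomial pilot $w$ for $r$ on cubes of side $h$.
2. Expand the integrand in (3) to third order in the residual. Decompose the quadratic and cubic terms over the scales between $h$ and $h^2$, and estimate each term without bias.
3. Each term has a depth $b$. Sum its estimates over blocks of side $2^bh$, and clip each sum at about $2^{-4\alpha b}$ times the mass of the block, plus a noise allowance.

On a regular block, clipping adds little bias. On an irregular block, the clipped sum is no larger than the bound on the fourth-order remainder of the expansion, apart from the noise allowance.

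### 4.2 Non-asymptotic rates

Let

$$\kappa=\min\Big\{\frac{4\alpha}{4\alpha+d},\ \frac\gamma{\gamma+d},\ \frac{2\alpha}{d_*},\ \frac23\Big\},$$

where $\gamma/(\gamma+d)=1$ if $\gamma=\infty$.

**Theorem 4.1 (Finite-sample MI bound).** Let $\alpha>0$, $\gamma\in(0,\infty]$ and $L\ge1$. There is a split-sample estimator such that, for all $P\in\mathcal P(\alpha,\gamma,L)$ and $N\ge2$,

$$\mathbb E\operatorname{Var}_P(\hat\varphi-\ell)\le CN^{-c},\qquad\mathbb E(P\hat\varphi-I)^2\le CN^{-2\kappa}\log^CN.\tag{5}$$

Consequently, for every $M\ge1$,

$$\operatorname{MSE}(\widehat I_{N,M})\le\frac{V+CN^{-c}}M+CN^{-2\kappa}\log^CN.$$

### 4.3 Minimax optimality

**Theorem 4.2 (Lower bound).** For all large $T$, every estimator $\widehat I$ based on $T$ i.i.d. pairs satisfies

$$\sup_{P\in\mathcal P(\alpha,\gamma,L)}\mathbb E(\widehat I-I)^2\ge c\Big(T^{-1}+T^{-\frac{8\alpha}{4\alpha+d}}+\frac{T^{-2\gamma/(\gamma+d)}+T^{-4\alpha/d_*}}{\log^8T}\Big).$$

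With $N\asymp M\asymp T$, the two theorems show that the minimax MSE is $T^{-\min(1,2\kappa)}$ up to logarithms. When $\gamma\ge4\alpha$, the exponent is therefore the same as under uniform regularity. At $\gamma=2\alpha$, the exponent $\gamma/(\gamma+d)$ equals the plug-in exponent $a$ in (1).

## 5 Optimal sample allocation

When $\kappa>1/2$, most of the budget can go to evaluation, and the training term in (2) determines how much must be kept for training. In the setting of (1), this term has a different optimal exponent.

**Theorem 5.1 (Optimal training term).** Let $\alpha>d/2$ and $a=2\alpha/(2\alpha+d)$.

1. There is a split-sample estimator such that, on $\mathcal P(\alpha,\infty,L)$ and for all $N\ge2$ and $M\ge1$,
$$\operatorname{MSE}(\widehat I_{N,M})\le\frac{V+CN^{-c}}M+CN^{-(1+a)}\log^CN.$$
2. For every $M$, every split-sample estimator has maximal MSE at least $cN^{-(1+a)}$ on this class. The same holds, with a smaller constant, if $X$ is uniform and $\pi_{Y|X}$ ranges over any fixed $\mathcal H^\alpha$-neighborhood of the constant $1$.

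Since $1+a>2a$, the first part improves (1) by a power of $N$ throughout its range.

**Corollary 5.2 (Allocation).** Let $T=N+M$.

1. Suppose $\alpha>d/4$ and $\gamma>d$, and take $N=\lfloor T^\beta\rfloor$ with $1/(2\kappa)<\beta<1$. The estimator of Theorem 4.1 satisfies $T\cdot\operatorname{MSE}-V\to0$ uniformly over the class. For each fixed $P$, $\sqrt T(\widehat I_{N,M}-I)$ converges in law to $\mathcal N(0,V)$.
2. In the setting of Theorem 5.1, $N\asymp T^{1/(1+a)}\log^CT$ suffices for MSE $O(T^{-1})$. Every split-sample estimator with maximal MSE $O(T^{-1})$ needs $N$ of order at least $T^{1/(1+a)}$.

For the first claim, (5) shows that $\widehat I_{N,M}$ differs from $M^{-1}\sum_i\ell(Z_i')$ by $o(T^{-1/2})$ in $L^2$. The second claim is immediate from Theorem 5.1.

In the benchmark of Li (2026), $\alpha=d=2$. The training term improves from $N^{-4/3}$ to $N^{-5/3}$, and the sufficient training size falls from $T^{3/4}$ to $T^{3/5}$, both up to logarithms.

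## 6 Conclusion and future work

We determined the minimax exponent for MI when the log ratio is regular only in probability, and the optimal training exponent in the model of Li (2026). The bounds match only up to logarithms. Our estimators use local polynomials rather than transport maps, require the class parameters, and have not been tested numerically. Open questions include the exact logarithmic factors, adaptation, and the optimal training term for $M\gg N$ when $\gamma$ is finite or $\alpha\le d/2$.

## AI use statement

The results and the text of this paper were produced by an AI system.

## Appendix A. Proofs for the generic analysis

### A.1 Proof of Proposition 3.3

In the first example, $\pi_Y=\int\pi_{Y|X}\,d\mu$ inherits the Hölder norm and the bounds of $\pi_{Y|X}$. Hence $\ell=\log\pi_{Y|X}-\log\pi_Y$ has bounded $\mathcal H^\alpha$ norm. In the second example, every cube contained in one piece is regular.

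For the third, let $R_0$ be a median of $|\mathcal F(X)|$. Then $\pi_Y(y)\ge ce^{-(|y|+R_0)^2/2}$. A derivative of $\pi_Y$ of order $p$ is bounded by

$$C\,\mathbb E\big[(1+|y-\mathcal F(X)|)^pe^{-|y-\mathcal F(X)|^2/2}\big].$$

Splitting the expectation at $|y-\mathcal F(X)|=|y|+R_0+p$ bounds it by $C(1+|y|)^p\pi_Y(y)$. Thus the Hölder norm of $\ell$ on $[-R,R]^d$ grows at most polynomially.

After the arctangent map, this norm is at most $Cs^{-A}$ on $[s,1-s]^d$ for some $A\ge1$. On a cube of side $t$ inside that set, subtracting a constant and rescaling gives norm at most $Cs^{-A}t^{\min(\alpha,1)}$. With $s=t^{\min(\alpha,1)/A}$, all such cubes are regular. The other cubes lie within $2s$ of the boundary. Since $(X,Y)$ has all moments, they have probability $O(t^\gamma)$ for every $\gamma$. ∎

### A.2 Proof of Lemma 3.4

We may assume $\gamma<\infty$. First, $P(r<e^{-s})\le e^{-s}$.

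On a regular cube of positive mass, $r\le e^{2L}P(S)/\lambda(S)\le e^{2L}/P(S)$, because $\lambda(S)\ge P(S)^2$. Therefore

$$P(r>e^s)\le Lt^\gamma+t^{-d}e^{2L-s}$$

for every dyadic $t$. Take $t\asymp e^{-s/(\gamma+d)}$. ∎

### A.3 Proofs of Lemmas 3.5 and 3.6

Identity (3) follows from $\lambda r=1$. For (4), substitute $v=r+(v-r)$ and use $r^2/w-w=2r\sinh\Delta$.

For Lemma 3.6,

$$P\mathsf N\phi-\lambda\phi=-\iint\phi\,d(\hat\mu-\mu)\,d(\hat\nu-\nu).$$

This is an average of $n^2$ orthogonal terms, each with second moment at most $\lambda\phi^2$. Also, $\int\phi(x,\cdot)\,d\hat\nu$ equals $\phi^X(x)$ plus a centered error whose mean squared $L^2(\mu)$ norm is at most $\lambda\phi^2/n$. The same holds in $y$. The variance bound follows from $\operatorname{Var}(U+U')\le2\operatorname{Var}U+2\operatorname{Var}U'$. ∎

## Appendix B. Proof of Theorem 4.1

### B.1 Conventions

Let $n=\lfloor N/\log^{C_0}N\rfloor$ with $C_0$ large. We may assume that $n$ is large. In Appendices B and C, **the symbol $\lesssim$ hides a factor $C\log^Cn$**, whereas $C$ and $\asymp$ involve constants only. "With high probability" means with probability $1-O(n^{-10})$. Each step uses fresh data.

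A *request* to a set of mass $p>0$ under $P$, $\mu$ or $\nu$ returns two independent objects: a draw from the conditional law on the set, and an exponential variable of rate $p$. Different requests are independent.

If $E_1,E_2,E_3$ are three such exponentials, then $E_1$ is unbiased for $1/p$ and $2/(E_1+E_2+E_3)$ is unbiased for $p$. Each has second moment equal to twice its squared mean.

We first analyze the estimator with unlimited requests. Section B.7 shows that $N$ observations supply them with high probability. If the data run out, or if $\sup|\hat\varphi|>n^4$, the output is $\hat\varphi=0$. Exceptional events of probability $O(n^{-10})$ thus add $O(n^{-2})$ to each expectation in (5).

Let $\varrho(z)$ be the largest side of a regular dyadic cube containing $z$, with $\varrho(z)=0$ if there is none. Fix a dyadic $h$ with $k:=h^{-d}\le n$, and call the cubes of side $h$ *cells*. Put

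$$\delta=\min(1,h/\varrho)\in[h,1].$$

This function is constant on each cell.

On a regular cell $S$ of positive mass, $f_S=dP_S/d\lambda_S$ has a version with values in $[e^{-2L},e^{2L}]$. Taylor's theorem, applied on the largest regular cube containing $S$, gives the following property.

> **(T)** On each dyadic subcube of $S$ of side $2^{-j}h$, $j\ge0$, the function $f_S$ is uniformly within $C(2^{-j}\delta)^\alpha$ of a polynomial of degree at most $m$.

### B.2 The pilot

Take $n$ observations and let $n_S$ be the number in cell $S$. Call $S$ *active* if $n_S\ge C_1\log n$, where $C_1$ is large. For an active cell, let $\hat r_S\in[1/n,n]$ be its empirical mass divided by the product of the empirical masses of $S_x$ and $S_y$.

Let $\bar\lambda$ equal $\hat r_S\lambda$ on each active cell and zero elsewhere. Let $G$ be the union of the active regular cells. The set $G$ is used only in the analysis.

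**Lemma B.1 (Pilot).** On each active cell one can fit a polynomial $u$ of degree at most $m$, with values in $[e^{-2L}/2,\,2e^{2L}]$, such that the following hold with high probability.

1. Inactive cells have $P(S)\lesssim1/n$. Active cells have $n_S/n\asymp P(S)\asymp\bar\lambda(S)$.
2. On $G$, the residual $g=r/\hat r_S-u$ satisfies $|g|\le C(\delta^\alpha+\zeta_0)$, where $0\le\zeta_0\le1$ and $\int_G\zeta_0^2\,dP\lesssim k/n$.

*Proof.* Chernoff's inequality gives part 1. It also shows that the three empirical masses of an active cell have relative error at most $C\sqrt{\log n/n_S}$. Hence $|r/\hat r_S-f_S|\le C\sqrt{\log n/n_S}$ on $G$.

Let $\mathcal U$ be a $1/n$-net, in supremum norm on $S$, of the admissible polynomials. Let $\mathcal A$ consist of the sets $\{u-u'>s\}$, where $u,u'\in\mathcal U$ and $s=2^i/n\le2e^{2L}$ with $i\ge0$. Both families have at most $n^C$ members.

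Request $n_S$ draws from each of $P_S$ and $\lambda_S$, with empirical laws $\hat P$ and $\hat\lambda$. Put $\beta=C\log n/n_S$ and $p_A=\hat\lambda(A)+\beta$. Choose $u\in\mathcal U$ to minimize

$$\max_{A\in\mathcal A}\ \frac{\big(|\hat P(A)-\hat\lambda(u1_A)|-\sqrt{\beta p_A}\big)_+}{p_A}.$$

Suppose $S$ is regular. By Bernstein's inequality and a union bound, with high probability $p_A\asymp\lambda_S(A)+\beta$ and

$$\Big|\hat P(A)-\hat\lambda(u'1_A)-\int_A(f_S-u')\,d\lambda_S\Big|\le\sqrt{\beta p_A}$$

for all such $S$, all $A\in\mathcal A$ and all $u'\in\mathcal U$.

Some $u^*\in\mathcal U$ is uniformly within $s_0=C\delta^\alpha+1/n$ of $f_S$. To see this, use (T) when $\delta$ is below a small constant, and use the constant $1$ otherwise. The criterion is at most $Cs_0$ at $u^*$, and hence at $u$. It follows that

$$\Big|\int_A(u-u^*)\,d\lambda_S\Big|\le Cs_0p_A+2\sqrt{\beta p_A}\qquad(A\in\mathcal A).$$

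Take $A=\{\pm(u-u^*)>s\}$ with $s\ge C's_0$ and $C'$ large. Either $\lambda_S(A)\le\beta$, or the display gives $s\lambda_S(A)/2\le C\sqrt{\beta\lambda_S(A)}$. In both cases $s^2\lambda_S(A)\le C\beta$. Summing over the $O(\log n)$ values of $s$ yields

$$\int(u-u^*)^2\,1\{|u-u^*|>2C's_0\}\,d\lambda_S\lesssim1/n_S.$$

So $|g|\le C(\delta^\alpha+\zeta_0)$ with $\lambda_S\zeta_0^2\lesssim1/n_S$. Since $g$ is bounded, we may take $\zeta_0\le1$. Multiply by $P(S)$ and sum over cells. ∎

The pilot is $w=\hat r_Su$ on active cells and $w=0$ elsewhere. We record two consequences of part 1. On $G$, the measures $P$ and $\bar\lambda$ are comparable up to constants. Also, summing over the cells with a given side $S_x$ or $S_y$ gives

$$\bar\lambda(A\times Q^{d_y})\le C\mu(A),\qquad\bar\lambda(Q^{d_x}\times A')\le C\nu(A').\tag{B.1}$$

### B.3 Interpolation under an arbitrary marginal

Let $D$ be the dimension of the space of polynomials of degree at most $m$ on $\mathbb R^d$. A sequence $\mathbf s=(s_l)$ in $Q^{d_x}$ *covers* $x$ if there are weights $c_l$ such that

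$$\sum_l|c_l|\le D,\qquad\sum_lc_l\,\pi(s_l)=\pi(x)\quad\text{for every polynomial }\pi\text{ of degree at most }m.$$

Let $c_l(x;\mathbf s)$ be the weights of least Euclidean norm with these properties, or zero if $\mathbf s$ does not cover $x$. Put $K=\lceil C\log n\rceil$ with $C$ large.

**Lemma B.2 (Regions).** Let $t$ be dyadic with $t^{-d}\le n^2$. From $K$ samples of size $n$, one can construct in each dyadic cube of side $t$ in $Q^{d_x}$ at most $K$ pairs of sets $A\subset R$, with the sets $A$ disjoint. With high probability they have the following properties.

1. Each *region* $R$ has $\mu(R)\ge1/n$, and an estimate $\tilde\mu(R)$ is correct within a factor of $2$.
2. In each cube, the points outside all the sets $A$ have mass $\lesssim1/n$.
3. For $x\in A$, let $\chi(x)$ be the probability that $4DK$ draws from $\mu_R$ fail to cover $x$, and let $\chi=0$ elsewhere. Then $\mu\chi\le1/n$.

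The same holds for $\nu$.

*Proof.* From any finite set of vectors, choose a basis of their span with maximal volume. By Cramer's rule, all the vectors have coordinates in $[-1,1]$ in this basis. Apply this to vectors of monomials: among $4D+1$ points, at most $D$ are not covered by the others. By exchangeability, $4D$ draws from any law fail to cover a further draw with probability less than $1/4$.

Let $R_1$ be the cube. At stage $i\le K$, take a fresh sample of size $n$, shared by all cubes, and stop if fewer than $4DK$ of its points fall in $R_i$. Otherwise let $\tilde\mu(R_i)$ be the empirical mass, and divide the first $4DK$ points in $R_i$ into $K$ batches of size $4D$. Let $A_i$ be the set of points of $R_i$ covered by at least half of the batches, and put $R_{i+1}=R_i\setminus A_i$.

Chernoff's inequality gives part 1, and part 2 for the cubes in which the construction stops. By Markov's inequality, a completed stage leaves conditional expected mass $\mathbb E\mu(R_{i+1})\le\mu(R_i)/2$. The cubes that complete all $K$ stages therefore leave total expected mass at most $2^{-K}$. Another application of Markov's inequality completes part 2.

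Finally, fix $x\in R_i$, and let $p$ be the probability that one batch covers it. Given $R_i$,

$$\mathbb E\big[1_{A_i}(x)\chi(x)\big]\le2^Kp^{K/2}(1-p)^K\le(4/5)^K.$$

Thus $\mathbb E\mu\chi\le K(4/5)^K$, which gives part 3. ∎

For a region $R$, request $\mathbf s\sim\mu_R^{\otimes4DK}$ and define

$$H_R(x,x')=\sum_lc_l(x;\mathbf s^{l\to x'}),$$

where $\mathbf s^{l\to x'}$ is $\mathbf s$ with its $l$th entry replaced by $x'$. For a *box* $B=R\times R'$, put $H_B=H_R\otimes H_{R'}$, using independent sequences $\mathbf s,\mathbf s'$. Then $|H_B|\lesssim1$.

Replacing an entry by an independent draw preserves the law of the sequence. Hence, for $z=(x,y)$ and bounded $\phi$,

$$\mathbb E\int H_B(z,z')\phi(z')\,\lambda_B(dz')=\mathbb E\sum_{l,l'}c_l(x;\mathbf s)\,c_{l'}(y;\mathbf s')\,\phi(s_l,s'_{l'}).\tag{B.2}$$

### B.4 Approximating the residual

Let $J$ satisfy $(2^J/h)^d\le n^2$. Apply Lemma B.2 to both marginals at each side $2^{-j}h$, $1\le j\le J$. From now on we condition on the pilot and the regions, and assume the conclusions of Lemmas B.1 and B.2.

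A level-$j$ box $B=R\times R'$ in an active cell $S$ has *target* $A\times A'$. Retain the box if

$$\hat r_S\,\tilde\mu(R)\,\tilde\nu(R')\ge2^{-jd}/n.$$

Let $G_j$ be the union of the retained level-$j$ targets. A cell contains $\lesssim2^{jd}$ boxes of level at most $j$, and a point lies in $\lesssim1$ boxes. The discarded boxes thus have total $\bar\lambda$-mass $\lesssim k/n$. Together with (B.1) and Lemma B.2, this gives

$$P(G\setminus G_j)\lesssim\frac kn+\min\Big\{1,\frac{(2^j/h)^{d_*}}n\Big\}.\tag{B.3}$$

Let $B_j(z)$ be the retained box of highest level at most $j$ whose target contains $z$. With $B=B_j(z)$, define

$$g_j(z)=\mathbb E\int H_B(z,z')g(z')\,\lambda_B(dz').$$

Set $g_j(z)=0$ if there is no such box, so that $g_0=0$. Put $e_j=g-g_j$. Let $\chi_j(x,y)$ be the sum of the two failure probabilities at level $j$, and define

$$\zeta=\min\Big\{1,\ \zeta_0+\sum_{j=1}^J\big(\chi_j+2^{-j\alpha}\delta^\alpha1_{G_j^c}\big)\Big\}.$$

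**Lemma B.3 (Approximation).** On $G$, we have $|e_j|\le C(2^{-j\alpha}\delta^\alpha+\zeta)$ for $0\le j\le J$. Moreover,

$$\int_G\zeta^2\,dP\lesssim\frac kn+\sum_{j=1}^J2^{-2j\alpha}\int_{G\setminus G_j}\delta^{2\alpha}\,dP.\tag{B.4}$$

*Proof.* Suppose $B_j(z)$ has level $i$. If the two sequences in (B.2) cover $x$ and $y$, the product weights reproduce polynomials of degree at most $m$ and have absolute sum at most $D^2$. By (T), the error is then at most $C2^{-i\alpha}\delta^\alpha$. Otherwise the weights vanish and the error is $|g(z)|\le C$. Therefore $|e_j|\le C(2^{-i\alpha}\delta^\alpha+\chi_i)$.

If there is no box, put $i=0$ and use Lemma B.1. In either case, $i<j$ implies $z\notin G_{i+1}$, so that $2^{-i\alpha}\delta^\alpha\le C\zeta$. This proves the first claim. The second follows from Lemma B.1, Lemma B.2 and (B.1). ∎

### B.5 Unbiased estimates

**Lemma B.4.** On each active cell $S$, using $\lesssim1$ requests, one can generate a random function $\Psi_j$ and finitely supported random signed measures $\Xi_j,\Xi$. If $S$ is regular, then

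$$\mathbb E\Psi_j=g_j,\qquad\mathbb E\Xi_j=g_j\lambda_S,\qquad\mathbb E\Xi=g\lambda_S.$$

In that case, for every function $\phi\ge0$,

$$\mathbb E\Big(\int\phi|\Psi_j|\,d\lambda_S\Big)^2+\mathbb E\Big(\int\phi\,d|\Xi_j|\Big)^2+\mathbb E\Big(\int\phi\,d|\Xi|\Big)^2\lesssim\lambda_S\phi^2,\tag{B.5}$$

and

$$\int\mathbb E\Psi_j^2\,d\lambda_S\lesssim2^{jd},\qquad\sup_z\mathbb E\Psi_j(z)^2\lesssim n_S2^{jd},\qquad\mathbb E\sup_z\Psi_j(z)^2\lesssim(n_S2^{jd})^2.\tag{B.6}$$

*Proof.* First treat all masses as known. With probability $1/2$, draw $Z\sim P_S$ and put $W=2P(S)/\bar\lambda(S)$. Otherwise draw $Z\sim\lambda_S$ and put $W=-2u(Z)$. Then $|W|\le C$ and $\mathbb E[W\phi(Z)]=\lambda_S(g\phi)$. On a regular cell, the law of $Z$ is at most $C\lambda_S$.

For each retained box $B\ni Z$ of level at most $j$, generate $H_B$ and an independent $Z_B\sim\lambda_B$. Writing $\mathbf d_z$ for the point mass at $z$, define $\Xi=W\mathbf d_Z$ and

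$$\Psi_j(z)=W\sum_{B\ni Z}1\{B_j(z)=B\}\frac{H_B(z,Z)}{\lambda_S(B)},\qquad \Xi_j=W\sum_{B\ni Z}1\{B_j(Z_B)=B\}\,H_B(Z_B,Z)\,\mathbf d_{Z_B}.$$

The means are as stated.

The sums have $\lesssim1$ terms. By Cauchy–Schwarz, the first two terms of (B.5) are therefore

$$\lesssim\sum_B\Pr(Z\in B)\,\lambda_B\phi^2\le C\sum_B\int_B\phi^2\,d\lambda_S\lesssim\lambda_S\phi^2.$$

The bound for $\Xi$ is immediate.

Both $|\Psi_j(z)|$ and $\mathbb E\Psi_j(z)^2$ are $\lesssim1/\lambda_S(B_j(z))$. The $\lambda_S$-integral of this last function is at most the number of boxes, and its supremum is at most $Cn_S2^{jd}$ by the retention rule. This proves (B.6).

The unknown masses enter each summand only through a bounded number of factors $P(S)$, $\mu(S_x)$, $\nu(S_y)$, $\mu(R)$, $\nu(R')$ and their reciprocals. Replace each occurrence by an independent unbiased estimate from Section B.1. Each summand is then multiplied by an independent positive variable with mean one and bounded second moment. The means and all the second-moment bounds are preserved. ∎

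We put $\Psi_0=0$ and $\Xi_0=0$.

### B.6 The clipped correction

Let $q=\min(4\alpha,\gamma,2d)$. Choose $h$ to be the smallest dyadic number at least $n^{-1/(q+d)}$, and choose $J$ with $2^{-J}=h$. Put $\varepsilon=n^{-\kappa}$, so that $h^q\asymp k/n\le\varepsilon$. Define

$$\eta=\delta^{4\alpha}+\zeta^2.$$

**Lemma B.5.** $P\delta^{4\alpha}+P(G^c)+\int_G\eta\,dP\lesssim\varepsilon$.

*Proof.* Assumption 3.2 gives $P(\varrho\le t)\le Ct^q$. Summing over dyadic $t\ge h$ yields $P\delta^q\lesssim h^q$. This bounds $P\delta^{4\alpha}$. It also bounds the mass of the irregular cells, on which $\delta=1$. Inactive cells have total mass $\lesssim k/n$.

It remains to bound the summands in (B.4). If $q\le2\alpha$, each is at most $P\delta^q$. Otherwise put $\vartheta=1-2\alpha/q$ and $s=2^{-j}h$. By Hölder's inequality and (B.3), the $j$th summand is

$$\lesssim s^{2\alpha}(k/n)^\vartheta+s^{2\alpha}\min(1,s^{-d_*}/n)^\vartheta.$$

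The first term is at most $Ch^q$. The second is maximized over $(0,h]$ either at $s=h$, where it is at most $Ch^q$, or at $s=n^{-1/d_*}$, where it equals $n^{-2\alpha/d_*}$. ∎

Put $\omega_0=1/(2u)$ and $\omega_i=-(g_i-g_{i-1})/(6u^2)$ for $1\le i\le J$. For $0\le i\le J$ and $1\le j\le J$, define

$$F_{ij}=\omega_i\,(e_{j-1}^2-e_j^2)=\omega_i\,(g_j-g_{j-1})(2g-g_{j-1}-g_j).$$

The *depth* of this term is $b=i+j$.

**Lemma B.6 (Expansion).** On $G$, we have $|F_{ij}|\le C(2^{-4\alpha b}+\eta)$ and

$$\Big|(u+g)\log\frac{u+g}u-g-\sum_{i+j\le J}F_{ij}\Big|\lesssim\eta.$$

*Proof.* For $i=0$, Lemma B.3 gives $|F_{ij}|\le C(2^{-2\alpha b}\delta^{2\alpha}+\zeta^2)$. For $i\ge1$, it gives $|F_{ij}|\le C(2^{-\alpha b}\delta^{3\alpha}+\zeta\delta^{2\alpha}+\zeta^2)$. Young's inequality yields the first claim.

On $G$, both $u$ and $u+g$ are bounded above and away from zero. Hence

$$(u+g)\log\frac{u+g}u-g=\frac{g^2}{2u}-\frac{g^3}{6u^2}+O(g^4).$$

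The full double sum telescopes:

$$\sum_{i=0}^J\sum_{j=1}^JF_{ij}=\Big(\frac1{2u}-\frac{g_J}{6u^2}\Big)(g^2-e_J^2).$$

The two expressions differ by at most $C(e_J^2+|e_J|g^2+g^4)$. This is at most $C\eta$, since $2^{-J}=h\le\delta$. For the same reason, each term with $b>J$ is at most $C\eta$ in absolute value. ∎

Fix $(i,j)$ with $b\le J$ and an active cell $S$. Using independent applications of Lemma B.4, generate

$$\Omega=-\frac{\Psi_i-\Psi_{i-1}}{6u^2},\qquad\Theta=\Psi_j-\Psi_{j-1},\qquad\Upsilon=\hat m\,(2\Xi-\Xi_{j-1}-\Xi_j).$$

When $i=0$, take $\Omega=1/(2u)$ instead. Here $\hat m$ is an independent unbiased estimate of $\bar\lambda(S)=\hat r_S\mu(S_x)\nu(S_y)$, with $\mathbb E\hat m^2\le4\bar\lambda(S)^2$.

Let bars denote averages of $n_S$ independent copies, and put

$$U_S=\int\bar\Omega\,\bar\Theta\,d\bar\Upsilon.$$

This is a finite sum computed from the data. The variables $U_S$ are independent across cells.

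**Lemma B.7 (Moments).** If $S$ is regular, then $\mathbb EU_S=\int_SF_{ij}\,d\bar\lambda$ and

$$\operatorname{Var}U_S\lesssim\frac1n\int_S\big(2^{-2\alpha b}\delta^{2\alpha}+\eta\big)dP+\frac{2^{bd}}{n^2}.$$

*Proof.* The mean follows from independence.

For a nonempty set $\mathcal E\subset\{\Omega,\Theta,\Upsilon\}$, replace the factors outside $\mathcal E$ by their means, and let $\Sigma_{\mathcal E}$ be the resulting second moment of $\bar\lambda(S)^{-1}\int\Omega\Theta\,d\Upsilon$. The Hoeffding decomposition gives

$$\operatorname{Var}U_S\le\bar\lambda(S)^2\sum_{\mathcal E}n_S^{-|\mathcal E|}\,\Sigma_{\mathcal E},$$

where sets containing $\Omega$ are omitted if $i=0$. There are three cases.

- If $|\mathcal E|=1$, apply (B.5) with $\phi$ equal to the absolute product of the other two factors of $F_{ij}$. Lemma B.3 gives $\phi^2\le C(2^{-2\alpha b}\delta^{2\alpha}+\zeta^2)$ when $i=0$, and $\phi^2\le C\eta$ when $i\ge1$.
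- If $|\mathcal E|=2$, condition on one random function in $\mathcal E$ and apply (B.5) to the other member. The remaining mean is bounded, so the first bound in (B.6) gives $\Sigma_{\mathcal E}\lesssim2^{bd}$.
- If $|\mathcal E|=3$, apply (B.5) to $\Upsilon$. Then (B.6) gives $\Sigma_{\mathcal E}\lesssim\int\mathbb E\Omega^2\,\mathbb E\Theta^2\,d\lambda_S\lesssim n_S2^{id}2^{jd}$.

The claim follows from $\bar\lambda(S)\asymp n_S/n$. ∎

A *block* for $(i,j)$ is a dyadic cube $\Gamma$ of side $2^bh\le1$. With sums running over the active cells in $\Gamma$, define

$$U_\Gamma=\sum_{S\subset\Gamma}U_S,\qquad\tau_\Gamma=(\log n)\,2^{-4\alpha b}\sum_{S\subset\Gamma}\frac{n_S}n+\frac{2^{bd}}n.$$

Let $[\,\cdot\,]_\tau$ denote projection onto $[-\tau,\tau]$, and put $\widehat F_{ij}=\sum_\Gamma[U_\Gamma]_{\tau_\Gamma}$.

**Lemma B.8 (Clipping).** $\mathbb E\big(\widehat F_{ij}-\int_GF_{ij}\,d\bar\lambda\big)^2\lesssim\varepsilon^2$.

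*Proof.* Put $\theta_\Gamma=\int_{\Gamma\cap G}F_{ij}\,d\bar\lambda$ and $\eta_\Gamma=\int_{\Gamma\cap G}\eta\,dP$. By Lemma B.6,

$$|\theta_\Gamma|\le\tau_\Gamma/2+C\eta_\Gamma.$$

There are $k2^{-bd}$ blocks, so Lemma B.5 gives

$$\sum_\Gamma\big(\eta_\Gamma+2^{bd}/n\big)\lesssim\varepsilon.\tag{B.7}$$

*Irregular blocks.* On such a block $\varrho<2^bh$, and hence $\delta\ge2^{-b}$. Thus $\tau_\Gamma\lesssim\int_\Gamma\delta^{4\alpha}\,dP+2^{bd}/n$. By Lemma B.5 and (B.7), the total error on irregular blocks is $\lesssim\varepsilon$, whatever values the $U_\Gamma$ take.

*Bias on regular blocks.* Every cell of a regular block is regular, so $\mathbb EU_\Gamma=\theta_\Gamma$. Also,

$$\big|[U_\Gamma]_{\tau_\Gamma}-U_\Gamma\big|\le C\eta_\Gamma+\big(|U_\Gamma-\theta_\Gamma|-\tau_\Gamma/2\big)_+\le C\eta_\Gamma+\frac{(U_\Gamma-\theta_\Gamma)^2}{2\tau_\Gamma}.$$

The block has $2^{bd}$ cells, and $\delta\le2^{-b}$ on it. Lemma B.7 therefore gives

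$$\operatorname{Var}U_\Gamma\lesssim\frac{\tau_\Gamma+\eta_\Gamma}n+\Big(\frac{2^{bd}}n\Big)^2.$$

Since $\tau_\Gamma\ge2^{bd}/n$, the clipping bias is $\lesssim\eta_\Gamma+2^{bd}/n$. By (B.7), its sum over blocks is $\lesssim\varepsilon$.

*Variance on regular blocks.* Clipping does not increase variance, and the blocks are independent. Their total variance is thus

$$\lesssim\frac{P\delta^{2\alpha}+\varepsilon}n+\frac{k\,2^{Jd}}{n^2}\lesssim\frac{\sqrt\varepsilon}n+\frac{k^2}{n^2}\lesssim\varepsilon^2.$$

The last step uses $\kappa\le2/3$. ∎

### B.7 Completion of the proof

Let $\hat\ell=\log w$ on active cells and $\hat\ell=0$ elsewhere. The trained function is

$$\hat\varphi=\hat\ell+1-\mathsf Nw+\sum_{i+j\le J}\widehat F_{ij}.$$

It satisfies $|\hat\varphi|\lesssim n$, so the cutoff $n^4$ is never reached.

*Training error.* As in (3),

$$I-(P\hat\ell+1-\lambda w)=\int_G\Big[(u+g)\log\frac{u+g}u-g\Big]d\bar\lambda+\int_{G^c}(\ell-\hat\ell-1)\,dP+\int_{G^c}w\,d\lambda.$$

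We have $|\hat\ell|\lesssim1$ and $\int_{G^c}w\,d\lambda\le CP(G^c)$. Lemma 3.4 gives $\int_{G^c}(|\ell|+\ell^2)\,dP\lesssim P(G^c)+1/n$. The last two integrals in the display are therefore $\lesssim\varepsilon$ in absolute value. Moreover,

$$\lambda w^2\le C\sum_{S\text{ active}}\frac{P(S)^2}{\lambda(S)}\le Ck.$$

Lemmas 3.6, B.5, B.6 and B.8 now give $\mathbb E(P\hat\varphi-I)^2\lesssim\varepsilon^2$.

*Evaluation variance.* Since $\int_Gg^2\,dP\lesssim\sqrt\varepsilon$, the same bounds give $P(\hat\ell-\ell)^2\lesssim\sqrt\varepsilon$ and $\lambda|w-r|\lesssim\varepsilon^{1/4}$. By (B.1), $w^X$ and $w^Y$ are bounded, while $r^X=r^Y=1$. Hence the variances of $w^X$ and $w^Y$ are at most $C\lambda|w-r|$. Lemma 3.6 yields $\mathbb E\operatorname{Var}_P(\hat\varphi-\ell)\lesssim\varepsilon^{1/4}$.

*Sample size.* The sets that receive requests form $O(\log^2n)$ families of disjoint sets: the active cells, their two families of sides, and the regions of a given marginal, level and stage. Each set has mass at least $1/n$.

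Cell $S$ generates $\lesssim n_S$ random objects. Each makes $\lesssim1$ requests, addressed only to $S$, $S_x$, $S_y$ and the regions containing a coordinate of its point $Z$. The expected number of such points with first coordinate in a region $R$ is

$$\lesssim\sum_Sn_S\,(P_S+\lambda_S)(R\times Q^{d_y})\le Cn\mu(R),$$

and likewise for $\nu$. By Chernoff's inequality, with high probability every set of mass $p$ receives at most $np\log^Cn$ requests.

Give each family its own stream of observations, with artificial unit-rate Poisson arrival times. Disjoint sets receive independent marked Poisson processes, whose marks and gaps answer the requests exactly. With high probability, all requests are answered by time $2n\log^Cn$, and each stream has then used at most $4n\log^Cn$ observations. The other steps use $O(n\log^2n)$ observations. The total is at most $N$ when $C_0$ is large.

This proves (5). The MSE bound follows from (2) and $V\le C$. ∎

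## Appendix C. Proof of the upper bound in Theorem 5.1

Here $\varrho=1$ and $e^{-2L}\le r\le e^{2L}$. We construct independent functions $w$ and $v$ for use in (4).

### C.1 A pilot with small cubic error

Let $h\asymp n^{-1/(2\alpha+d)}$ be dyadic. For every dyadic $t\in[h,1]$, let $w_t$ be the pilot of Section B.2 at side $t$, projected onto $[e^{-2L},e^{2L}]$. Absorbing the inactive cells into the error, Lemma B.1 gives, with high probability,

$$|w_t-r|\le C_2t^\alpha+\zeta_t,\qquad0\le\zeta_t\le C,\qquad\lambda\zeta_t^2\lesssim t^{-d}/n.$$

Put $\tilde w_1=w_1$. For $t<1$, let $\tilde w_t$ be the pointwise projection of $w_t$ onto the interval with center $\tilde w_{2t}$ and radius $C_2(2t)^\alpha$. Write $E_t=(|\tilde w_t-r|-C_2t^\alpha)_+$.

The distance from $r$ to this interval is $E_{2t}$, and projection is 1-Lipschitz. Thus $E_t\le E_{2t}+\zeta_t$. The length of the interval also gives $E_t\le E_{2t}+Ct^\alpha$. Therefore $w:=\tilde w_h$ takes values in $[e^{-2L},e^{2L}]$ and satisfies

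$$|w-r|\le C_2h^\alpha+\sum_t\min(\zeta_t,Ct^\alpha).$$

Consequently,

$$\lambda(w-r)^2\lesssim h^{2\alpha},\qquad\lambda|w-r|^3\lesssim h^{3\alpha}+\max_t\frac{t^{\alpha-d}}n\lesssim h^{3\alpha}+\frac1n.\tag{C.1}$$

### C.2 A nearly unbiased ratio estimate

On fresh data, apply Sections B.2–B.5 with the single cell $Q^d$, and choose $J$ with $2^{-2J\alpha}\asymp1/n$. Then $\hat r_S=1$ and $g=r-u$. Let $v$ be $u$ plus the average of $n$ independent copies of $\Psi_J$. Expectations below are conditional on $u$ and the regions.

We have $r-\mathbb Ev=e_J$. Since $2\alpha>d$, Lemma B.3 and (B.3) give

$$\lambda(\mathbb Ev-r)^2\lesssim\frac1n+\sum_{j=1}^J2^{-2j\alpha}\,\frac{2^{jd}}n\lesssim\frac1n.$$

Combining this with (B.5) and (B.6), we obtain, for every fixed $\phi$,

$$\mathbb E\Big(\int\phi\,(v-r)\,d\lambda\Big)^2\lesssim\frac{\lambda\phi^2}n,\qquad\mathbb E\lambda(v-r)^2\lesssim\frac{2^{Jd}}n\asymp n^{d/(2\alpha)-1}.\tag{C.2}$$

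### C.3 The estimator

Take

$$\hat\varphi=\log w+\frac v{2w}+\frac12-\frac12\mathsf N(w+v).$$

In (4), $|\sinh\Delta-\Delta|\le C|w-r|^3$. Apply (C.1), Lemma 3.6, and (C.2) with $\phi=r/w-1$. This gives

$$\mathbb E(P\hat\varphi-I)^2\lesssim h^{6\alpha}+\frac{h^{2\alpha}}n+\frac1{n^2}\lesssim n^{-(1+a)},$$

because $h^{2\alpha}\asymp n^{-a}$ and $1/2<a<1$. The same estimates give

$$\mathbb E\operatorname{Var}_P(\hat\varphi-\ell)\lesssim n^{-a}+n^{d/(2\alpha)-1}.$$

By (B.6), $\mathbb E\sup|\hat\varphi|^2\lesssim n^4$, so the cutoff of Section B.1 is reached with probability $\lesssim n^{-4}$. The sample count is as in Section B.7. Equation (2) completes the proof. ∎

## Appendix D. Proofs of the lower bounds

### D.1 A family of laws

Fix a nonzero smooth function $\psi(x,y)=\psi_1(x)\psi_2(y)$, supported in the interior of $Q^d$, with $|\psi|\le1$. Take each factor to be odd about the center of its cube. For a dyadic cube $S$ of side $t$, let $\psi_S(z)=\psi((z-z_S)/t)$.

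Given a probability vector $(p_S)$ and numbers $|\theta_S|\le c_0$, with $c_0$ small, let $P_{p,\theta}$ have Lebesgue density $t^{-d}p_S(1+\theta_S\psi_S)$ on $S$. Its marginals are piecewise uniform and do not depend on $\theta$. On each $S$, the ratio $r$ is a constant multiple of $1+\theta_S\psi_S$. Hence

$$I(P_{p,\theta})=I(P_{p,0})+\sum_Sp_S\Phi(\theta_S),\qquad\Phi(s)=\int(1+s\psi)\log(1+s\psi)\,dz.\tag{D.1}$$

The function $\Phi$ is even and strictly convex, and $\Phi(s)\asymp s^2$.

All cubes of side at most $t$ are regular. If $p$ is a product vector and $|\theta_S|\le c_0t^\alpha$, then $r=1+\sum_S\theta_S\psi_S$ satisfies $\|r-1\|_{\mathcal H^\alpha}\le Cc_0$. In that case $P_{p,\theta}\in\mathcal P(\alpha,\infty,L)$.

### D.2 Proof of Theorem 4.2

*The first two terms.* Take $t=1$ and compare $\theta=c_0/2$ with $\theta=c_0/2+cT^{-1/2}$. Le Cam's two-point method gives the term $T^{-1}$.

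Next take $p$ uniform, $t\asymp T^{-2/(4\alpha+d)}$, $k=t^{-d}$ and $\rho=c_0t^\alpha$. Compare $\theta=0$ with independent uniform signs $\theta_S=\pm\rho$. If $\epsilon_S$ are independent uniform signs, the chi-squared divergence of the mixture from the null is

$$\mathbb E\Big(1+\frac{\rho^2\int\psi^2}k\sum_S\epsilon_S\Big)^T-1\le e^{T^2\rho^4/(2k)}-1.$$

This is small when $c_0$ is small. The values of $I$ differ by $\Phi(\rho)\asymp t^{2\alpha}$, which gives the second term.

*Moment matching.* Let $K=\lceil\log T\rceil$. The shifted Legendre polynomials $\mathsf P_i$ on $[0,1]$ satisfy $|\mathsf P_i|\le1$ and $|\mathsf P_i'(0)|=i(i+1)$. Therefore

$$\mathsf L=\sum_{i\le K}(2i+1)\,\mathsf P_i'(0)\,\mathsf P_i$$

is bounded by $CK^4$, and $\int_0^1\mathsf L\pi=\pi'(0)$ for every polynomial $\pi$ of degree at most $K$. Put $\sigma(x)=cK^{-4}e^x\mathsf L(x)$, with $c$ chosen so that $|\sigma|\le1$. Then

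$$\int_0^1e^{-x}x^i\sigma(x)\,dx=0\quad(2\le i\le K),\qquad\int_0^1x\sigma(x)\,dx\ge c'K^{-4}.\tag{D.2}$$

The second assertion follows by replacing $xe^x$ with its Taylor polynomial of degree $K$.

Let $E_0,\dots,E_k$, with $k\le T$, be disjoint unions of cubes of side $t$. Put $\Lambda_0=2T$, and let $\Lambda_1,\dots,\Lambda_k$ be independent and uniform on $[0,1]$. Give $E_l$ the mass $\Lambda_l/\sum_{l'}\Lambda_{l'}$, divided equally among its cubes. Let $\theta$ be constant on each $E_l$ and zero on $E_0$.

We define two priors $\Pi_+$ and $\Pi_-$. Under $\Pi_\pm$, independently for each $l\ge1$, the value of $\theta$ on $E_l$ is $\rho$ times a uniform sign with probability $(1\pm\sigma(\Lambda_l))/2$, and is zero otherwise.

The masses have the same law under both priors, so the first term of (D.1) cancels in the difference of prior means. For $l\ge1$, the sum $\sum_{l'\ne l}\Lambda_{l'}$ lies in $[2T,3T]$ and is independent of $\Lambda_l$. Its reciprocal differs from $1/\sum_{l'}\Lambda_{l'}$ by at most $T^{-2}$. By (D.2),

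$$\mathbb E_+I-\mathbb E_-I=\Phi(\rho)\sum_{l=1}^k\mathbb E\,\frac{\Lambda_l\sigma(\Lambda_l)}{\sum_{l'}\Lambda_{l'}}\ge\frac{ck\rho^2}{T\log^4T}.\tag{D.3}$$

Observe a Poisson process with intensity $(\sum_l\Lambda_l)P_{p,\theta}$. Under either mixture, its restrictions to the sets $E_l$ are independent. Write $\bar\psi=\sum_S\psi_S$. At a configuration $z_1,\dots,z_i$ in $E_l$, $l\ge1$, the difference of the two mixture densities is proportional to

$$\Big(\int_0^1e^{-x}x^i\sigma(x)\,dx\Big)\Big(\frac12\sum_\pm\prod_{j\le i}\big(1\pm\rho\bar\psi(z_j)\big)-1\Big).$$

The second factor vanishes for $i\le1$, and the first vanishes for $2\le i\le K$. The total variation distance between the mixtures is thus at most $k/(K+1)!$, which is smaller than every power of $1/T$.

The process has at least $T$ points except with probability $e^{-cT}$. Apply the estimator to $T$ of them, chosen at random. By Lemma 3.4, we may assume that it takes values in $[0,C]$. Its means under the two mixtures then differ negligibly compared with (D.3). If the priors are supported on the class, it follows that

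$$\sup_P\mathbb E|\widehat I-I|\ge\frac{ck\rho^2}{T\log^4T}.\tag{D.4}$$

*The term in $d_*$.* By symmetry, assume $d_*=d_x$. Let the $E_l$ be the columns $S_x\times Q^{d_y}$, with $k\asymp t^{-d_x}\asymp T$, and put $\rho=c_0t^\alpha$. The vector $p$ is a product, so all the laws belong to the class. The right side of (D.4) has order $T^{-2\alpha/d_*}/\log^4T$.

*The term in $\gamma$.* Only finite $\gamma$ needs proof. Let $t$ be the smallest dyadic number at least $T^{-1/(\gamma+d)}$. Take $E_0=[0,t)^d$, let $E_1,\dots,E_k$ be the cubes of side $t$ in $[1/2,1]^d$, and put $\rho=c_0$. The mass outside $E_0$ is at most $k/(2T)\le t^\gamma$.

We check Assumption 3.2 at each side $s$. For $s\le t$, every cube is regular. For $t<s\le1/2$, the cube containing $E_0$ is regular, because all of its $\lambda$-mass lies in $E_0$, where $r$ is constant. The other cubes have total mass at most $t^\gamma\le s^\gamma$. For $s=1$, the condition holds because $L\ge1$.

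The right side of (D.4) now has order $T^{-\gamma/(\gamma+d)}/\log^4T$. Squaring the last two bounds completes the proof. ∎

### D.3 Proof of the lower bound in Theorem 5.1

Take $p$ uniform, $t\asymp N^{-1/(2\alpha+d)}$, $k=t^{-d}$ and $\rho=c_0t^\alpha$. Let the $\theta_S$ be independent and uniform on $\{-\rho,0,\rho\}$. For small $c_0$, these laws belong to both classes in the statement.

If $\hat\varphi$ fails to be Lebesgue integrable with positive probability, the MSE is infinite. Otherwise $P_{p,\theta}\hat\varphi$ is affine in $\theta$. By (D.1),

$$I-P_{p,\theta}\hat\varphi=\hat c+\sum_S\Big(\frac{\Phi(\theta_S)}k-\hat c_S\theta_S\Big),$$

where the coefficients depend only on the training data and the randomization.

The likelihood factors over cubes, so the $\theta_S$ are independent under the posterior. Let $\pi_S$ be the smallest of the three posterior probabilities for $\theta_S$. The summand for $S$ vanishes at $\theta_S=0$, and it is at least $\Phi(\rho)/k$ at one of $\pm\rho$. Its posterior variance is therefore at least $\pi_S^2\Phi(\rho)^2/k^2$.

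Given $\theta_S=0$, each of the two likelihood ratios for $\theta_S=\pm\rho$ has mean $1$ and variance at most $(1+\rho^2/k)^N-1$. This is at most $1/32$ for small $c_0$. By Chebyshev's inequality, both ratios lie in $[1/2,3/2]$ with probability at least $3/4$, and then $\pi_S\ge1/8$. Hence $\mathbb E\pi_S^2\ge c$.

By (2), for every $M$ the Bayes MSE is at least

$$\frac{c\rho^4}k\asymp t^{4\alpha+d}\asymp N^{-(1+a)}.\qquad∎$$
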